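# The Price of a Tight ELBO: An Exact Reward–Gap Frontier for Diffusion Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for post-training diffusion language models replace the log-likelihood by the ELBO. DiPOD stabilizes these methods by asking for a policy that has both high reward and a tight ELBO. We determine when such a policy exists. Consider a task with $T$ inherently serial steps and states of $\ell$ tokens, a response of $n$ tokens, and a denoiser that can execute one step per call. When $\ell T^2\ll n$, the smallest ELBO gap compatible with a fixed reward $R$ is $\Theta(\ell T^2/n)$. Above this threshold, for a binary answer and random-order decoding, it converges to exactly $R\log\frac{R}{1-R}$. For short states this value holds up to nearly linear $T$. Over all samplers the limit is $\mathrm{kl}(R\|\frac12)$, and confidence-based decoding attains it. For low-entropy policies, these lower bounds apply as soon as $T\gg\log n$. On deep tasks, some ELBO drift is therefore necessary, and self-distillation cannot remove it while preserving the policy.

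## 1 Introduction

Reinforcement learning for diffusion language models usually works with the evidence lower bound (ELBO), because the likelihood is intractable. Jiang et al. [1] trace the instability of this approach to a *double drift*: the ELBO separates from the likelihood, and the policy gradient then loses accuracy. Their method, DiPOD, pursues two goals: **(A)** improve the reward, and **(B)** keep the ELBO tight. Its analysis assumes that every policy met during training can be represented with a tight ELBO.

For reasoning tasks, this assumption is in doubt. A tight ELBO means that every decoding order produces the same distribution. Reasoning is useful because some things must be computed before others. We therefore ask how much reward a tight policy can earn, under any training algorithm.

> We determine the **reward–gap frontier** of masked diffusion policies on serial tasks. Goals (A) and (B) are compatible up to about $\sqrt n$ reasoning steps. Past that point, every reward level above chance has an exact price in ELBO gap.

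For a binary answer, the least gap in nats at reward $R$ is as follows. Theorem 3.1 gives the precise ranges.

| | $\ell T^2\ll n$ | $\ell T^2\gg n$ |
|---|---|---|
| Random-order sampler | $\Theta(\ell T^2/n)$ | $R\log\frac R{1-R}+o(1)$ |
| Best possible sampler | $\Theta(\ell T^2/n)$ | $\mathrm{kl}(R\Vert\frac12)+o(1)$ |

The right column does not depend on $T$. With short states and long responses, a gap of two nats buys 90% accuracy on tasks of nearly linear depth. A gap of $0.1$ nats allows at most 55% under the same random-order sampler.

Our contributions are the following.

- **Drift is necessary.** We prove lower bounds on the gap for every denoiser and every sampler. They also show that tight reasoning requires entropy $\Omega(\ell T^2)$ (Section 3.1).
- **The bounds are attained.** Below the threshold, we encode the chain of thought so that random masking reveals it in the right order. Above the threshold, we carry the computation in the decoding order (Sections 3.2 and 3.3).
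- **Consequences for DiPOD.** Above the threshold, its realizability assumption fails for every policy that beats chance, and its tightness guarantee caps the reward (Section 3.4).

### 1.1 Related Work

**RL with diffusion policies.** FPO [2] and SPG [3] use evidence bounds in place of likelihoods. DiPOD [1] bounds the resulting gradient error by the square root of the gap. Experiments find that trained denoisers are far from order-consistent [4], and that random-order decoding hurts reasoning [5].

**Serial computation in diffusion models.** With no constraint on the ELBO, masked diffusion models can simulate chain of thought and general circuits [6, 7]. For Gaussian diffusion, Liu [8] contrasts exact scores, which add no depth in his setting, with unconstrained networks, which are Turing-complete. He asks for a quantitative theory between these extremes. Related limitations appear in [9, 10], and He et al. [11] show that a useful chain of thought cannot be imitated by a shallow computation. We give a sharp tradeoff between the two extremes for masked diffusion.

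**Parallel sampling.** Given exact conditionals, sampling takes $\tilde O(\sqrt n)$ rounds by autospeculation [13], which improves on [12]. Our simulation lemma borrows its use of the model's own marginals as a proposal for rejection sampling. The guarantees in [13] need exact or pointwise accurate conditionals, whereas our lemma tolerates an arbitrary average error. The layered lower-bound constructions of [12, 14] use independent blocks and reach a cube-root number of layers. Our encoding couples its blocks and reaches the square root.

**Coding tools.** We use polynomial secret sharing [15] with layered access [16], arranged like an irregular product code [17]. We also use the idea of storing bits in hash values, from steganography [18], and a second-moment form of soft covering [19]. Reading a step counter from the mask pattern appears in [7].

## 2 Preliminaries

Logarithms are natural unless marked, and $\mathrm{kl}(u\|v)$ is the KL divergence between Bernoulli laws.

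**Masked diffusion policies.** A denoiser $p$ maps a partial sequence $x_S$ and a position $i\notin S$ to a distribution $p_i(\cdot\mid x_S)$. Decoding in an order $\sigma$ produces the law

$$P_\sigma(x)=\prod_{j=1}^n p_{\sigma_j}(x_{\sigma_j}\mid x_{\sigma_1},\dots,x_{\sigma_{j-1}}).$$

The masked diffusion ELBO equals $\mathbb E_\sigma\log P_\sigma(x)$ for a uniformly random $\sigma$ [20].

The *random-order sampler* has output law $\pi=\mathbb E_\sigma P_\sigma$. This is the law whose log-likelihood the ELBO bounds. The *confidence-based sampler* repeatedly picks the masked position whose most likely token has the highest probability, breaking ties by index, and samples that position from $p$.

**The variational gap.** For any output law $\pi$, the on-policy gap is

$$\mathcal D(\pi,p)=\mathbb E_{x\sim\pi}\big[\log\pi(x)-\mathrm{ELBO}(x)\big]=\mathbb E_\sigma\,\mathrm{KL}(\pi\|P_\sigma).\tag{1}$$

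This is the discrepancy that DiPOD controls.

**Serial tasks.** We work in a query model, where lower bounds on depth are unconditional. Fix a number of answers $k\ge2$ and let $n\to\infty$. The vocabulary is $\mathbb F_q=\{0,\dots,q-1\}$ for a prime $q\in[n,2n]$. The parameters $\ell\ge\log_2n$ and $T\in[\log_2n,\,n]$ may depend on $n$.

**Definition 2.1 (Chain task).** An instance $f$ consists of independent uniformly random functions

$$f_1,\dots,f_{T-1}:\mathbb F_q^\ell\to\mathbb F_q^\ell,\qquad f_T:\mathbb F_q^\ell\to\{0,\dots,k-1\}.$$

Let $s_0=0$ and $s_t=f_t(s_{t-1})$. A response $x\in\mathbb F_q^n$ earns reward $1$ if $x_n=s_T$, and $0$ otherwise. Positions $1,\dots,n-1$ form the *workspace*.

**Definition 2.2 (Shallow denoiser).** A denoiser is *shallow* if each call makes one nonadaptive batch of at most $q^{\ell/4}$ queries to $f$. Its other computation is unrestricted.

A shallow denoiser models a very wide network that is deep enough for one step of the task. Reward, gap and entropy are computed for each $f$ and then averaged over $f$.

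**Definition 2.3 (Frontier).** Let $\mathcal D^*_{\rm rand}(R)$ be the infimum of the gap over shallow denoisers whose random-order sampler has reward at least $R$. Define $\mathcal D^*_{\rm conf}(R)$ likewise for the confidence-based sampler. Define $\mathcal D^*_{\rm any}(R)$ by allowing $\pi$ to be an arbitrary law depending on $f$.

The last quantity bounds the gap from below for every sampler, including those with parallel decoding or remasking.

## 3 The Reward–Gap Frontier

**Theorem 3.1.** Fix $R\in(1/k,1)$ and let $\kappa=\ell T^2/n$.

1. **Below the threshold.** If $\kappa\to0$, then $\mathcal D^*_{\rm rand}(R)$ and $\mathcal D^*_{\rm any}(R)$ are both $\Theta(\kappa)$, with constants depending only on $R$ and $k$.

2. **Above the threshold.** If $\kappa\to\infty$ and $T\ell^2\log^2n=o(n)$, then
$$\mathcal D^*_{\rm rand}(R)\to R\log\frac{(k-1)R}{1-R},\qquad \mathcal D^*_{\rm conf}(R),\ \mathcal D^*_{\rm any}(R)\to\mathrm{kl}\big(R\,\|\,\tfrac1k\big).$$

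3. **Low entropy.** If $T/\log n\to\infty$, then for any $\kappa$ the limits in part 2 are asymptotic lower bounds on the gap of policies with reward at least $R$ and entropy $o(\ell T^2)$.

For $\ell=\lceil\log_2n\rceil$, part 2 covers $\sqrt{n/\log n}\ll T\ll n/\log^4n$. We explain the ideas here and give the proofs in Appendices A–C.

### 3.1 Why Drift Is Necessary

There are two ways to obtain an order together with a response. We can *decode* in a random order, which gives a law $P$. We can also draw a finished response from $\pi$ and *mask* it in an independent random order, which gives a law $Q$. By (1), the gap is $\mathrm{KL}(Q\|P)$.

We show that trajectories typical of $Q$ can be generated in about $\sqrt{n/\ell}$ parallel rounds. If $T$ is much larger, the decoder can only guess on these trajectories. It must earn its advantage on trajectories that masking almost never produces, and this costs KL divergence.

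If the policy has entropy $H$, the number of rounds is also $O(\log n+\sqrt{H/\ell})$. A policy whose entropy has collapsed therefore faces the same obstruction on much shallower tasks.

### 3.2 Reasoning with a Vanishing Gap

A written chain of thought has a large gap, because masking can expose $s_t$ before the denoiser is able to predict it. We instead encode $s_1,\dots,s_T$ so that tokens arriving in random order reveal the states one at a time.

A separate secret-sharing block for each state would need about $T^3$ tokens, since the block thresholds must be separated by more than their random fluctuations. We let all states share one two-dimensional code. The time at which a state appears may then fluctuate, while the order of appearance stays fixed.

After $O(\ell T^2)$ tokens the computation is complete. The answer position comes up earlier with probability $O(\kappa)$, and this event accounts for the gap.

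### 3.3 Reasoning at a Constant Gap

For deeper tasks, the denoiser stores the configuration of a machine in hash values of the partial response. It chooses each new token so that the hashes retain or advance the configuration.

These constraints concern only the prefixes of the order actually used. After averaging over orders, the finished workspace is nearly uniform. Masking it again almost never yields a valid configuration, so the ELBO does not see the computation. The policy pays only for entering this mode and for knowing the answer. These two costs add up exactly to the lower bound.

### 3.4 Consequences for DiPOD

**Corollary 3.2.** In the regime of Theorem 3.1(2), the following hold.

1. **Tightness caps reward.** For fixed $\varepsilon\geq 0$, a random-order policy with gap at most $\varepsilon$ has reward at most $\frac1k+\frac{k-1}k\varepsilon+o(1)$.

2. **Self-distillation cannot be both tight and policy-preserving.** Suppose $\pi_{\rm ref}$ has reward at least $R$. Every shallow student, with output law $\pi\gg\pi_{\rm ref}$, satisfies
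$$\mathrm{KL}(\pi_{\rm ref}\|\pi)+\mathbb E_{\pi_{\rm ref}}[\log\pi-\mathrm{ELBO}]\ \ge\ \mathrm{kl}\big(R\,\|\,\tfrac1k\big)-o(1).$$

3. **The regularizer can erase reasoning.** There is a family of shallow random-order policies $\pi_\alpha$, $\alpha\in(0,1)$, with reward $1-\frac{k-1}k\alpha+o(1)$. For fixed $\beta>0$, with $\hat A$ the centered reward, the expected practical DiPOD update is
$$\mathbb E_{\pi_\alpha}\big[(\hat A+\beta)\,\partial_\alpha\mathrm{ELBO}\big]=\beta/\alpha+o(1),$$
uniformly on compact subsets of $(0,1)$.

Under realizability, the self-distillation lemma of [1] makes the left side of item 2 arbitrarily small. Realizability therefore fails at every reference policy whose reward is bounded away from chance from above. In item 3, following the update increases $\alpha$ and carries the reward from nearly $1$ to nearly $1/k$.

## 4 Conclusion

On serial tasks, a vanishing ELBO gap requires both response length and policy entropy to be quadratic in the reasoning depth. A constant gap removes the quadratic length requirement. For deep reasoning, this suggests holding the gap within a budget instead of driving it to zero.

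The results are asymptotic and concern the full-sequence ELBO in a query model. They do not say on which side of the threshold a given benchmark lies. The exact frontier at $\kappa=\Theta(1)$ remains open, as do the analogues for blockwise ELBOs and Gaussian diffusion.

## Appendix A. Lower Bounds

Auxiliary notation is local to each appendix. Throughout, $n$ is sufficiently large.

### A.1 Setup

The first lemma is the standard sequentiality argument for hash chains.

**Lemma A.1 (The chain is serial).** Suppose an algorithm makes at most $W$ queries to $f$ in at most $T-1$ rounds, and outputs a token or $\bot$. Then

$$\Pr[\text{output}=s_T]\le\tfrac1k\Pr[\text{output}\ne\bot]+2Wq^{-\ell}.$$

*Proof.* Draw $s_1,\dots,s_T$ and functions $f'_1,\dots,f'_T$ independently and uniformly. Obtain $f_t$ from $f'_t$ by setting $f_t(s_{t-1})=s_t$. This gives the correct law of $f$.

In a modified run, answer each round-$r$ query to $f_t$ with $t>r$ using $f'_t$. The round-$r$ queries of this run are independent of $s_r,\dots,s_T$. An answer differs from the true one only if the query is $(t,s_{t-1})$ with $t>r$, which has probability $q^{-\ell}$ per query. So the two runs agree except with probability $Wq^{-\ell}$. The output of the modified run is independent of $s_T$. ∎

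### A.2 Parallel Simulation

Let $V\subseteq[n]$, and let $\sigma$ be a uniformly random sequence of $m$ distinct elements of $V$. Let $P$ be the law of $(f,\sigma,x_\sigma)$ when these tokens are decoded by $p$. Let $Q$ be the law when they are read from $x\sim\pi$, drawn independently of $\sigma$. Put

$$D=\mathrm{KL}(Q\|P),\qquad H=H_Q(x_\sigma\mid f,\sigma).$$

**Lemma A.2 (Masked trajectories are shallow).** Let $\lambda\ge2$ and $K=q^\lambda$. There is a procedure that samples from $P$ in consecutive pieces, failing with probability at most $ne^{-n}$. Each piece takes two rounds of $O(Kn^3q)$ denoiser calls. The number $N$ of pieces is a function of $(f,\sigma,x_\sigma)$ and an independent random set $B$. For an absolute constant $C$,

$$\mathbb E_QN\le C\Big(1+\frac D{\lambda\log q}+\min\Big\{\sqrt{m/\lambda},\ \log n+\sqrt{H/\lambda}\Big\}\Big).$$

The procedure samples $P$, but the expectation is taken under $Q$.

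*Proof.* Write $x_j$ for $x_{\sigma_j}$. We proceed in four steps.

**Step 1: the procedure.** Let $B\subseteq\{0,\dots,m-1\}$, and let $b(j)$ be the largest element of $B$ below $j$. Define the proposal

$$\nu_j=\big(1-\tfrac1n\big)\,p_{\sigma_j}(\cdot\mid x_{\le b(j)})+\tfrac1{nq}.$$

If $b(j)$ does not exist, let $\nu_j$ be uniform.

Suppose $x_{\le s}$ has been generated. The next piece ends at the first $j>s$ such that $j\in B\cup\{m\}$ or

$$\Lambda_j=\prod_{i=s+1}^j\frac{p_{\sigma_i}(x_i\mid x_{<i})}{\nu_i(x_i)}>K.$$

Call the piece *early* if it ends with $\Lambda_j>K$. Each factor is at most $nq$, so the terminal ratio $\Lambda$ is at most $Knq$. It has mean one under the proposal.

Within a piece the proposal is a product law, which one round computes. Draw $\lceil Kn^2q\rceil$ candidates from it, and evaluate all their ratios in a second round. Truncate each candidate at the end of its piece, and accept it with probability $\Lambda/(Knq)$. The first accepted candidate has exactly the law of the next piece under $P$. No candidate is accepted with probability at most $e^{-n}$.

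**Step 2: counting pieces.** Let $\nu$ be the law obtained by drawing every $x_j$ from $\nu_j$. Let $\Delta=\mathrm{KL}(Q\|\nu)$, averaged over $B$.

Condition on the history at the start of a piece, and let $\hat Q,\hat\nu$ be the two laws of that piece. Markov's inequality gives $\hat\nu(\text{early})\le1/K$. The Donsker–Varadhan inequality, applied to $\frac12\log K\cdot\mathbf 1_{\rm early}$, gives

$$\tfrac12\log K\cdot\hat Q(\text{early})\le\mathrm{KL}(\hat Q\|\hat\nu)+K^{-1/2}.$$

Sum over the at most $n$ pieces, using the chain rule and $K\ge n^2$. We obtain

$$\mathbb E_QN\le1+\mathbb E|B|+\frac{2(\Delta+1)}{\lambda\log q}.\tag{2}$$

To bound $\Delta$, define

$$L_b=\mathbb E_Q\big[-\log p_{\sigma_j}(x_j\mid x_{\le b})\big]\ge0\qquad(j>b).$$

Under $Q$ the order is exchangeable and independent of the response, so $L_b$ does not depend on $j$. Taking $j=b+1$ shows that $\sum_{b<m}L_b=H+D$.

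Let $c_b$ be the expected number of indices $j$ with $b(j)=b$. Let $c_\varnothing$ be the expected number for which $b(j)$ does not exist. Since $-m\log(1-1/n)\le2$,

$$\Delta\le c_\varnothing\log q+\sum_bc_bL_b+2-H.\tag{3}$$

**Step 3: a uniform schedule.** Put each $b$ in $B$ independently with probability $1/w$, where $w=\sqrt{m\lambda}$. Then $\mathbb E|B|=m/w$, $c_\varnothing\le w$ and $c_b\le1$. By (3), $\Delta\le w\log q+D+2$. Substituting in (2) gives the bound with $\sqrt{m/\lambda}$.

**Step 4: a geometric schedule.** For $r\ge2$, put each $b$ in $B$ independently with probability $r/(b+r)$. Then $c_\varnothing=0$ and $\mathbb E|B|\le1+r\log n$.

Let $e_b$ be the expected number of $j$ with $b(j)=b$, given $b\in B$. We have $e_{m-1}=1$ and

$$e_b=1+\frac{b+1}{b+1+r}\,e_{b+1}.$$

Backward induction gives $e_b\le(b+r)/(r-1)$, so $c_b\le r/(r-1)$. By (3),

$$\Delta\le D+\frac{H+D}{r-1}+2.$$

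Taking $r=2+\sqrt{H/\lambda}/\log n$ in (2) gives the remaining bound. ∎

### A.3 Lower Bounds in Theorem 3.1

Take $\lambda=\ell/4$. Running the procedure for fewer than $T$ rounds uses $O(TKn^3q\cdot q^{\ell/4})=O(q^{\ell/2+5})$ queries to $f$. The error term in Lemma A.1 is therefore $o(1)$.

*Proof for parts 2 and 3.* It suffices to consider a subsequence on which the gap $\mathcal D$ is bounded and the reward tends to some $R'\ge R$.

Apply Lemma A.2 with $V=[n]$ and $m=n$, so that $D=\mathcal D$ and $H$ is the entropy of the policy. Under the hypotheses of either part, $\mathbb E_QN=o(T)$. Hence the event $E=\{2N\le T-1\}$ has $Q(E)\to1$.

Passing to a further subsequence, let

$$u=\lim P(E,\ x_n=s_T),\qquad v=\lim P(E,\ x_n\ne s_T).$$

Run the procedure for at most $T-1$ rounds. Output $x_n$ if it finishes, and $\bot$ otherwise. Lemma A.1 gives

$$(k-1)u\le v.\tag{4}$$

Now apply data processing to the partition into $E\cap\{x_n=s_T\}$, $E\cap\{x_n\ne s_T\}$ and $E^c$. Their $Q$-probabilities tend to $R'$, $1-R'$ and $0$. By lower semicontinuity of KL divergence,

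$$\liminf\mathcal D\ge R'\log\frac{R'}u+(1-R')\log\frac{1-R'}v.\tag{5}$$

For any $\pi$, we have $v\le1-u$, so (4) gives $u\le1/k$. The right side of (5) is then at least $\mathrm{kl}(R'\|u)\ge\mathrm{kl}(R\|\frac1k)$.

For the random-order sampler, the response has law $\pi$ under $P$ as well. Hence $v\le1-R'$, and (4) gives $u\le(1-R')/(k-1)$. The right side of (5) is at least $R'\log\frac{(k-1)R'}{1-R'}$, which is increasing for $R'\ge1/k$. ∎

*Proof for part 1.* Let $\rho=R-1/k$ and $\eta=\rho^2/2$. Since $\kappa\to0$, we may assume $\mathcal D<\eta$. Put $m=\max\{1,\lceil n\mathcal D/\eta\rceil\}\le n$.

Let $J$ be the time at which the answer position appears in a uniform order. Since $J$ is uniform on $[n]$, some $j\le m$ satisfies

$$\mathbb E\big[\mathrm{KL}(\pi\|P_\sigma)\mid J=j\big]\le n\mathcal D/m\le\eta.$$

Given $J=j$, the first $j-1$ positions are a uniform sequence from the workspace. Generate them by Lemma A.2, where now $D\le\eta$. Then sample $x_n$ in one more round. Output $\bot$ if this takes more than $T-1$ rounds.

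Under $Q$ conditioned on $J=j$, Markov's inequality shows that the answer is correct and the round limit is met with probability at least $R-O\big((1+\sqrt{m/\ell})/T\big)$. By Pinsker's inequality, passing to $P$ loses at most $\sqrt{\eta/2}=\rho/2$. By Lemma A.1, the resulting probability is at most $1/k+o(1)$.

Since $T\to\infty$, this forces $m=\Omega(\ell T^2)$. Therefore $\mathcal D\ge\eta(m-1)/n=\Omega(\kappa)$. ∎

## Appendix B. The Construction Below the Threshold

Assume $\kappa\to0$. We identify the answer $s_T$ with the vector $(s_T,0,\dots,0)\in\mathbb F_q^\ell$.

### B.1 The Code

Set

$$a=24\ell,\qquad L=aT,\qquad M=\lfloor(n-1)/L\rfloor,\qquad d_j=\lceil j/(2\ell)\rceil\le12T\quad(j\in[L]).$$

Divide the workspace into $L$ columns of $M$ positions, and set any leftover tokens to zero. Choose polynomials over $\mathbb F_q$ uniformly at random, subject to three conditions.

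- Row $g_t$, for $t\in[T]$, has degree less than $at$, and its lowest $\ell$ coefficients are $s_t$.
- Column $c_j$, for $j\in[L]$, has degree less than $T+d_j$.
- Rows and columns agree: $c_j(t)=g_t(j)$ for all $t\in[T]$ and $j\in[L]$.

The tokens of column $j$ are $c_j(T+1),\dots,c_j(T+M)$. Both $L$ and $T+M$ are less than $q$, so the evaluation points are distinct and nonzero. Let $\mu$ be the resulting law of the workspace. It is uniform on an affine space.

Suppose a set $S$ of workspace positions contains $N_j$ positions of column $j$. Define

$$u_j=T+d_j-N_j,\qquad C_S(t)=\#\{j:u_j\le t\}.$$

The *level* $t^*$ of $S$ is the least $t\in\{0,\dots,T-1\}$ with $C_S(t)<a(t+1)$, or $T$ if there is none. Call $S$ *regular* if each value in $[T]$ is taken by at most $a/2$ of the $u_j$.

**Lemma B.1 (One state at a time).** The tokens $x_S$ determine $s_1,\dots,s_{t^*}$. If $S$ is regular, then for every workspace position $i$, the law of $x_{S\cup\{i\}}$ does not depend on $s_{t^*+2},\dots,s_T$.

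*Proof.* **Step 1: decoding.** Suppose rows $1,\dots,t$ are known and $t<t^*$. Each column with $u_j\le t$ has $N_j+t\ge T+d_j$ known values, so it is determined. There are at least $a(t+1)$ such columns, and they determine row $t+1$.

**Step 2: counting.** Let $S'=S\cup\{i\}$. Adding one position increases $C_S(t)$ by at most one. For $t^*+2\le t\le T$, regularity gives

$$C_{S'}(t-1)\le a(t^*+1)+(t-1-t^*)\frac a2\le at-\frac a2\le at-\ell.\tag{6}$$

**Step 3: secrecy.** By linearity, it suffices to construct a valid family of polynomials that vanishes on $S'$, has its first $t^*+1$ states equal to zero, and has arbitrary prescribed later states. Adding this family is a bijection that changes the later states and preserves $x_{S'}$.

Compute the $u_j$ for $S'$, and choose the rows in the order $t=1,\dots,T$. Before choosing row $t$, fix every column with $u_j\le t-1$ that is not yet fixed. If $u_j\le0$, take $c_j=0$. Otherwise let $c_j$ vanish at its revealed points and agree with rows $1,\dots,u_j$. These are exactly $T+d_j$ interpolation conditions.

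Row $t$ must agree with the $C_{S'}(t-1)$ fixed columns. For $t\le t^*+1$ these columns are zero, and we take $g_t=0$. For larger $t$, the row has $at-\ell$ free coefficients, which suffice by (6) to interpolate at the required nonzero points.

Finally, each column with $u_j\ge T$ faces $N_j+T\le T+d_j$ conditions and can be interpolated. ∎

Put $m=200LT=O(\kappa n)$. Call an order *good* if all its workspace prefixes are regular and those of length at least $m$ have level $T$.

**Lemma B.2.** A uniform order is good with probability at least $1-2n^{-9}$.

*Proof.* First include each workspace position independently with a common probability. The $N_j$ are then i.i.d. Each value of $d_j$ occurs $2\ell$ times, so for any $v$ the count $\#\{j:u_j=v\}$ is a sum of independent indicators with mean at most $2\ell$. By the Chernoff bound, it reaches $12\ell=a/2$ with probability at most $2^{-12\ell}\le n^{-12}$.

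With inclusion probability $s/(n-1)$, the set has size exactly $s$ with probability at least $1/n$. Conditioning on the size, and taking a union bound over $s$ and $v$, shows that some prefix is irregular with probability at most $n^{-9}$.

After $m$ workspace positions, each $N_j$ is hypergeometric with mean at least $100T$. It is below $50T$ with probability at most $e^{-100T/8}\le n^{-12}$. If this happens for no column, all $u_j$ are negative from then on, and the level is $T$. ∎

### B.2 Upper Bound in Theorem 3.1(1)

*Proof.* **Step 1: the denoiser.** Workspace predictions ignore the answer token. At a regular context, the denoiser decodes $s_1,\dots,s_{t^*}$. If $t^*<T$, it obtains $s_{t^*+1}$ with one query and sets the later states to zero. It then computes the conditional law of $x_i$ by linear algebra. By Lemma B.1, this is the true conditional under $\mu$ whenever $x_S$ is in the support of $\mu$.

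The denoiser mixes this law with the uniform law, giving the latter weight $\xi=n^{-9}$. At an irregular or inconsistent context it predicts uniformly.

Let $R'=(1+R)/2$. At level $T$, the prediction for $x_n$ puts mass $R'$ on the decoded answer and spreads the rest evenly over the other $k-1$ answers. At lower levels, or if decoding fails, it is uniform on the $k$ answers.

**Step 2: reward.** Each conditional of $\mu$ is uniform or deterministic. So for a good order and a workspace $z$ in the support of $\mu$,

$$(1-\xi)^n\mu(z)\le P_\sigma(z)\le\mu(z).\tag{7}$$

Call an order *late* if the answer position is not among its first $m$ positions. This has probability $1-m/n=1-o(1)$. By Lemma B.2 and (7), the reward is at least $R'-o(1)\ge R$.

**Step 3: gap.** By convexity, $\mathcal D\le\mathbb E\,\mathrm{KL}(P_{\sigma'}\|P_\sigma)$ for independent orders $\sigma,\sigma'$. The log-ratio is always $O(n\log n)$. With probability $1-O(n^{-8})$, both orders are good and $z$ is in the support of $\mu$.

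On this event, (7) bounds the workspace part of the log-ratio by $2n\xi$. The answer part is zero if both orders are late, and $O(1)$ otherwise. Hence

$$\mathcal D=O(m/n)+O(n^{-7}\log n)=O(\kappa).$$

Since $\mathcal D^*_{\rm any}\le\mathcal D^*_{\rm rand}$, part 1 follows. ∎

## Appendix C. The Constructions Above the Threshold

Assume $\kappa\to\infty$ and $T\ell^2\log^2n=o(n)$. Then $T\ell^2\le n\le\ell T^2$, so $T\ge\ell$ and $T\ge n^{1/3}$.

### C.1 The Random-Order Denoiser

**A machine.** A configuration has two buffers and a flag naming the active one. Each buffer holds a pair $(t,s)$ in binary, so a configuration has $g=\Theta(\ell\log n)$ bits.

If the active buffer holds $(t,s)$ with $t<T$, the machine flips the first bit at which the other buffer differs from $(t+1,f_{t+1}(s))$. If there is no such bit, it flips the flag. A configuration whose active buffer holds $T$ and a valid answer is *halted*. Halted and malformed configurations do not move.

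Write $\Psi$ for this transition, which takes at most one query. From the zero configuration, the machine halts with answer $s_T$ after at most $Tg$ flips.

**Registers.** Let $A=\lfloor n^{1/4}\rfloor$ and $M=\lfloor(n-1)/g\rfloor$. Since $Tg^2=o(n)$ and $A\le T$, we have $gA/M\to0$ and $M\ge\sqrt n$.

Divide the workspace into $g$ groups of $M$ positions, with tokens in $\mathbb Z_A$. Leftover tokens are always zero. The denoiser ignores these tokens and the answer token, so contexts and prefixes below consist of group positions only.

Fix an offset $c_I\in\mathbb Z_A$ for each nonempty subset $I$ of each group. The offsets are chosen below and do not depend on $f$. If the revealed part of a group is $I$, its *register* is

$$c_I+\sum_{i\in I}x_i\pmod A,$$

or $0$ if $I$ is empty. A nonempty context is *marked* if no group is complete and every register is $0$ or $1$.

At an empty or marked context, the registers form a configuration $v$. The *prescribed value* of a masked token in group $\gamma$ is the unique value that makes the new register of that group equal to $\Psi(v)_\gamma$.

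**Predictions.** Fix $\alpha\in(0,1)$ and let $\xi=n^{-2}$.

- At the empty context, a group token is uniform with probability $\alpha$, and prescribed otherwise.
- At a marked context, a token that does not complete its group is uniform with probability $\xi$, and prescribed otherwise.
- At a marked and halted context, the answer is uniform with probability $\xi$, and is the recorded answer otherwise.
- All other predictions are uniform, on $\mathbb Z_A$ for group tokens and on the $k$ answers for $x_n$.

Write $z$ for the group tokens, $y$ for the answer, and $U$ for the uniform law of $z$. Let $Z(z,\sigma)$ be the number of marked prefixes.

**Lemma C.1 (Marked contexts are rare).** For any offsets, if $z\sim U$ and $\sigma$ is an independent uniform order, then $\mathbb EZ^2=O(1/A)$.

*Proof.* A fixed prefix meeting $r$ groups is marked with probability at most $(2/A)^r$. Let $Y(\sigma)$ count the nonempty prefixes that meet fewer than $16$ groups. Until $16$ groups are met, each new position meets a new group with probability at least $1-15/g\ge\frac12$. Hence $\mathbb EY^3=O(1)$.

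Given $\sigma$, one of these $Y$ prefixes is marked with probability at most $2Y/A$. Some other prefix is marked with probability at most $n(2/A)^{16}$. Thus

$$\mathbb EZ^2\le2\,\mathbb EY^3/A+n^3(2/A)^{16}=O(1/A).\qquad∎$$

Let $m_y$ be the probability that the policy answers $y$. The evolution of the registers does not depend on the offsets, so neither does $m_y$.

**Lemma C.2 (Law of the answer).** Uniformly in $f$, we have $m_y=(1-\alpha)\mathbf 1\{y=s_T\}+\alpha/k+o(1)$.

*Proof.* With probability $\alpha$, the first token is drawn uniformly. The process then agrees with uniform sampling until a marked prefix appears. By Lemma C.1, one appears with probability $O(1/A)$.

With probability $1-\alpha$, the first token is prescribed. Except with probability $n\xi$, no later prediction uses its $\xi$-branch. The registers then follow the machine until some group is complete, making a flip whenever the new position lies in the group of the required bit.

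Choose $m_0$ with $Tg^2\ll m_0\ll n$. By the Chernoff bound, with probability $1-o(1)$ no group is more than half revealed after $m_0$ tokens. While this holds, each token makes the next flip with probability at least $1/(2g)$. By Markov's inequality, the machine halts within $m_0$ tokens with probability $1-o(1)$.

The answer position comes after these tokens and before any group is complete with probability at least $1-m_0/(gM)-g/M=1-o(1)$. In that case the answer is correct. ∎

**Lemma C.3 (The workspace looks uniform).** The offsets can be chosen so that $\mathbb E_f\,\chi^2(\pi\|U\otimes m)=o(1)$.

*Proof.* Choose the offsets independently and uniformly, and fix $f,z,y$.

**Step 1: covariance.** The values $r_I=c_I+\sum_{i\in I}z_i$ are independent and uniform. The density $F_\sigma=P_\sigma(z,y)/U(z)$ is a function of those $r_I$ for which $I$ is a nonempty proper prefix of a group under $\sigma$. Its mean is the probability of answer $y$ given $\sigma$, which is at most one. Averaging this mean over $\sigma$ gives $m_y$.

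Suppose $\sigma$ and $\sigma'$ share $h$ of these prefix sets. If $h=0$, then $F_\sigma$ and $F_{\sigma'}$ are independent. In general, they are independent given the $h$ shared values, and the conditional mean of $F_\sigma$ is at most $A^h$. So $\mathbb E[F_\sigma F_{\sigma'}]\le A^h$, and

$$\mathbb E_c\Big(\frac{\pi(z,y)}{U(z)}-m_y\Big)^2\le\mathbb E_{\sigma,\sigma'}\big[A^h\mathbf 1_{h\ge1}\big]\le2\big(\mathbb EA^h-1\big).\tag{8}$$

**Step 2: shared prefixes.** The groups contribute independently to $h$. Let $h_1$ be the contribution of one group. A set of $j$ prefix lengths cuts $M$ into positive parts $M_0,\dots,M_j$. Two random orders share all $j$ of these prefix sets with probability $\prod_iM_i!/M!$. Therefore

$$\mathbb EA^{h_1}\le\mathbb E(1+A)^{h_1}=\sum_{j=0}^{M-1}\frac{A^j}{M!}\sum_{M_0+\dots+M_j=M}\ \prod_iM_i!.$$

For every $u\ge1$ we have $\sum_{i=1}^ui!\,(u+1-i)!\le4\,u!$. Indeed, the end terms equal $u!$, and each other term is at most $2(u-1)!$. By induction on $j$, the inner sum above is at most $4^j(M-j)!$. Since $M!/(M-j)!\ge(M/e)^j$,

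$$\mathbb EA^h\le(1-4eA/M)^{-g}=1+O(gA/M)=1+o(1).$$

**Step 3: fixing the offsets.** By Lemma C.2, every $m_y$ is bounded away from zero. Divide (8) by $m_y$, sum over $y$, and average over $z$ and $f$. This gives $\mathbb E_{c,f}\,\chi^2(\pi\|U\otimes m)=o(1)$, so some choice of offsets works. ∎

### C.2 Upper Bounds in Theorem 3.1(2)

*Proof for the random-order sampler.* As in Appendix A, let $Q$ draw the response from $\pi$ and the order independently. By Cauchy–Schwarz and Lemmas C.1 and C.3,

$$\mathbb E_QZ=O(A^{-1/2}).\tag{9}$$

The first group token has probability at least $\alpha/A$. At a marked context, each prediction is at least $\xi$ times the uniform one. All other group and answer predictions are uniform. Hence

$$P_\sigma(z,y)\ge\alpha\,\xi^{2Z}\,U(z)/k.$$

Substituting in (1) gives

$$\mathcal D\le\mathbb E_f\,\mathrm{KL}(\pi\|U\otimes m)+\mathbb E_f\,\mathrm{KL}(m\|\mathrm{Unif}_k)+\log\tfrac1\alpha+2\log\tfrac1\xi\cdot\mathbb E_QZ.$$

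The first term vanishes by Lemma C.3, and the last vanishes by (9).

Fix $R'\in(R,1)$ and take $\alpha=k(1-R')/(k-1)$. By Lemma C.2, the reward tends to $R'$, and the second term tends to $R'\log(kR')+(1-R')\log\alpha$. Therefore

$$\limsup\mathcal D\le R'\log\frac{kR'}\alpha=R'\log\frac{(k-1)R'}{1-R'}.$$

Letting $R'\downarrow R$ matches the lower bound. ∎

*Proof for the confidence-based sampler.* Write $s_1,\dots,s_T$ as a string of $h=T\ell\lceil\log_2q\rceil=o(n)$ bits. Reserve a pair of workspace positions for each bit. Call $S$ a *$j$-trace* if it consists of exactly one position from each of the first $j$ pairs. Such a set encodes $j$ bits. With $\xi=n^{-2}$, define the denoiser as follows.

- At a $j$-trace with $j<h$, it computes the next bit with one query, using bit $0$ if the trace is malformed. It predicts token $0$ with probability $1$ at the position encoding that bit, and with probability $1-\xi$ at the other workspace positions. The answer is uniform on the $k$ answers.
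- At an $h$-trace, workspace predictions are uniform on $\mathbb F_q$. The recorded answer, read as $0$ if malformed, gets probability $R$. The other answers share the rest evenly.
- Elsewhere, workspace tokens are $0$ with probability $1$, and the answer is uniform on the $k$ answers.

The confidence-based sampler builds the correct trace, decodes the answer, and fills the rest with zeros. Its workspace is identically zero and its reward is $R$.

A uniform order passes through an $h$-trace with probability $2^h/\binom nh\le(2h/n)^h\le1/n$. If it does not, then $P_\sigma(0,y)\ge(1-\xi)^n/k$. If it does, the log-probability is lower by at most $O(\log q)$. Hence $\mathcal D\le\mathrm{kl}(R\|\frac1k)+o(1)$.

Since $\mathcal D^*_{\rm any}\le\mathcal D^*_{\rm conf}$, this completes the proof of Theorem 3.1. ∎

### C.3 Proof of Corollary 3.2

*Item 1.* Apply Theorem 3.1(2) together with $\log u\ge1-1/u$, which gives

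$$R\log\frac{(k-1)R}{1-R}\ge\frac{kR-1}{k-1}.$$

*Item 2.* The left side equals $\mathcal D(\pi_{\rm ref},p)$, where $p$ is the student's denoiser. It is therefore at least $\mathcal D^*_{\rm any}(R)$.

*Item 3.* Use the policies of Section C.1, with the offsets chosen for $\alpha=\frac12$. Lemma C.2 gives the reward. The law $\pi_\alpha$ is affine in $\alpha\in[0,1]$, so $\pi_\alpha\le2\pi_{1/2}$ and (9) holds uniformly in $\alpha$.

Only the prediction of the first group token depends on $\alpha$. If this token differs from its prescribed value, then $\partial_\alpha\log P_\sigma=1/\alpha$. Otherwise $|\partial_\alpha\log P_\sigma|\le1/(1-\alpha)$ and $Z\ge1$, an event of $Q$-probability $o(1)$ by (9).

The centered reward is bounded and has mean zero. The expected update is therefore $\beta/\alpha+o(1)$, uniformly on compact subsets of $(0,1)$. ∎
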